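# Limits of Goal Concealment for Multirobot Teams Using Optimization-based Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two collision avoidance constraints of a planar robot are active, they alone determine its velocity, and an observer cannot solve for its goal. We ask how far a team can travel with every member in this state at once. We consider $N$ single-integrator robots in the obstacle-free plane, using control barrier function based controllers with safety margin $D_s$, barrier rate $\gamma$ and a common gain $k\ge\gamma$. They start in a disc of radius $R$, and their goals lie in an equal disc at distance $L$. We prove that if $L\ge CN^3R^2/D_s$, with $C$ an absolute constant, then some robot reveals a linear equation for its goal before any robot has moved farther than $2R$. The order $R^2/D_s$ is sharp. For $N=3$ or $N\ge5$, $R\ge5ND_s$, $k=2\gamma$ and $L\le R^2/(8D_s)$, we construct a motion that ends in the destination disc and is identical for an open set of goals. Finally, for $N\ge3$ and $R\ge5ND_s$, any distance is possible if two robots give up one goal coordinate each.

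## 1 Introduction

Quadratic programs (QPs) based on control barrier functions are a standard way to keep goal-seeking robots from colliding [2]. Grover, Liu and Sycara [1] studied the inverse problem, in which an adversary watches such robots and infers their goals. They showed that inference fails for a robot while two linearly independent constraints of its QP are active [1, Theorem 6]. We call such a robot *shielded*. They also raised, without pursuing it, the question of how robots could move so as to hide their parameters.

Shielding suggests a method that needs no change to the controller: arrange the team so that its members shield one another. A team in deadlock can do this. A moving team has a robot in front, however, and that robot must be shielded by teammates that are not ahead of it. *How far can a team travel while every member is shielded?*

Later work on identification bounds the parameters of a shielded robot by a feasible region [3], infers tasks and interaction constraints from motion [4], and recovers constraints from safety filters [5]. Work on concealment optimizes or learns controllers that hide a leader's identity [6,7], or modifies a single agent's controller to delay a Bayesian observer [8]. The closest dynamical result is in [9], where three robots with all constraints active contract symmetrically to a deadlock. That team does not travel. We know of no earlier bound on the range of a fully shielded team.

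In section 2 we review the controller, and in section 3 we formulate the problem for a team with a common gain that travels between two discs. Section 4 derives an exact identity relating the speeds of interacting robots. In section 5 we classify the robots at the front of the team by whether their active neighbors lie on one side or on both. This gives a minimum principle and our main result, Theorem 7, which allows arbitrary switching of the active sets. Section 6 gives closed-form motions (Theorems 9 and 10).

For a fixed team size, these theorems identify $R^2/D_s$ as the critical length. Well below it, a suitably arranged team with $k=2\gamma$ stays shielded for the whole trip. Well above it, every team with $k\ge\gamma$ is exposed almost at the start.

## 2 Avoidance Control for the Team

There are $N\ge2$ robots with positions $x_i\in\mathbb R^2$, dynamics $\dot x_i=u_i$, fixed goals $g_i$ and nominal velocities $w_i=k(g_i-x_i)$, where $k>0$. As in [1], robot $i$ uses

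$$u_i=\arg\min_u|u-w_i|^2\quad\text{subject to}\quad a_{ij}\cdot u\le b_{ij}\ \ \forall j\ne i,\tag{1}$$

where $a_{ij}=x_j-x_i$ and $b_{ij}=\frac\gamma2(|a_{ij}|^2-D_s^2)$. All initial distances exceed $D_s$. We call $j$ an *active neighbor* of $i$ if $a_{ij}\cdot u_i=b_{ij}$. By the KKT conditions, a feasible $u_i$ is optimal exactly when

$$p_i:=w_i-u_i=\sum_{j\text{ active}}\mu_{ij}a_{ij}\quad\text{for some }\mu_{ij}\ge0.\tag{2}$$

**Lemma 1.** *Any two active constraints of a robot are linearly independent. The closed loop has a unique solution for all $t\ge0$, all distances stay above $D_s$, and each $u_i(t)$ is locally Lipschitz.*

*Proof.* Consider configurations in which all $b_{ij}>0$. If $j,j'$ are active and $a_{ij'}=\kappa a_{ij}$, then $b_{ij'}=\kappa b_{ij}$, so $\kappa>0$. Since $b_{ij}/|a_{ij}|$ is strictly increasing in $|a_{ij}|$, we get $\kappa=1$ and $j=j'$ (compare [1, Lemma 4]).

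The control $0$ is strictly feasible, so $u_i$ is continuous in the configuration. It is the projection of $w_i$ onto the affine space defined by at most two active constraints. Locally it is therefore a continuous selection from finitely many smooth maps, and such a selection is locally Lipschitz [11, section 4.1]. Finally, $\dot b_{ij}\ge-2\gamma b_{ij}$, and (2) gives $w_i\cdot u_i\ge|u_i|^2$, so $|x_i-g_i|$ is nonincreasing. Hence solutions are global. ∎

## 3 Goal Concealment Problem Formulation

**Assumption 1.** The observer knows the controller (1), including $k,\gamma,D_s$, and measures all positions and velocities.

**Assumption 2.** With $e=(0,1)$ and $R\ge D_s$, we have $|x_i(0)|\le R$ and $|g_i-Le|\le R$ for all $i$. We call $\{x:|x-Le|\le R\}$ the *destination disc*.

**Definition 1.** A robot is *shielded* at time $t$ if it has at least two active neighbors. Otherwise it is *exposed*.

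By Lemma 1, the velocity of a shielded robot is determined by positions and its active set. For an exposed robot, let $\tau$ be a unit vector orthogonal to its active constraint normal, or any unit vector if there is none. Then (2) gives

$$\tau\cdot g_i=\tau\cdot(x_i+u_i/k).\tag{3}$$

The observer can compute $\tau$ and the right side, so one exposed instant confines the goal to a known line.

Theorems are stated in the original units. Everywhere else from now on, we scale time and length so that $\gamma=D_s=1$.

## 4 Consequences of the KKT Conditions

Taking the inner product of (2) with $u_i$ gives

$$p_i\cdot u_i\ge0,\qquad\text{equivalently}\qquad|u_i-w_i/2|\le|w_i|/2.\tag{4}$$

Equation (2) also shows that a robot leading in some direction is never slowed in that direction:

$$\nu\cdot x_i=\max_j\nu\cdot x_j\ \Longrightarrow\ \nu\cdot u_i\ge\nu\cdot w_i.\tag{5}$$

Put $y_i=x_i+u_i$ and $E_i=|u_i|^2$. The constraints of robot $i$ become

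$$|y_i-x_j|^2\ge E_i+1,\tag{6}$$

with equality exactly for active $j$. Thus $y_i$ lies in a shrunken Voronoi cell of $x_i$, much as in [10].

**Lemma 2.** *For almost every $t$ and every active neighbor $j$ of $i$,*

$$2a_{ij}\cdot\dot u_i=E_i-E_j+|y_i-y_j|^2-|a_{ij}|^2.\tag{7}$$

*Proof.* The slack $b_{ij}-a_{ij}\cdot u_i$ is nonnegative, so its derivative vanishes at any zero where it exists. This gives $a_{ij}\cdot\dot u_i=(u_i-u_j)\cdot(u_i-a_{ij})$. Substituting $y_i-y_j=u_i-u_j-a_{ij}$ in (7) and expanding gives the same equation. ∎

If $u_i=\sum_j\alpha_ja_{ij}$ with $\alpha_j\ge0$, summed over active neighbors, then (7) reads $\dot E_i=\sum_j\alpha_j(E_i-E_j)+\cdots$. This is a backward heat equation, in which the slowest robot tends to get slower.

## 5 Minimum Principle based Analysis of Long Trips

Write $x_i=(s_i,f_i)$ and $u_i=(q_i,v_i)$ in lateral and forward coordinates. Define

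$$V=kL,\qquad\theta=\frac{R}{\min\{1,k\}L},\qquad\varepsilon=\theta R,\qquad n=\min\{N,\lceil4R\rceil\}.$$

Throughout this section, $n^3\varepsilon$ is below a small absolute constant, and all $O(\cdot)$ constants are absolute. We work on $[0,T]$ with $T\le R/V$. Speeds are at most $k(L+2R)\le(1+2\theta)V$, so

$$|x_i|\le3R,\qquad|w_i-Ve|\le4\theta V,\qquad R\le\theta V,\qquad V\ge R^2/\varepsilon.\tag{8}$$

The *lag* of robot $i$ is $\lambda_i=\max_jf_j-f_i$. By (5), almost everywhere,

$$\dot\lambda_i\ge(1-4\theta)V-v_i\ge-8\theta V.\tag{9}$$

So a lag can decrease by at most $8\varepsilon$ on $[0,T]$.

Two robots with lags at most $1/2$ are more than $\sqrt3/2$ apart laterally. Hence at most $n$ robots have initial lag at most $1/2$. We call them *forward robots*. By (9), any robot whose lag is ever $O(\varepsilon)$ is a forward robot.

### 5.1 The front rank

We first find a set of robots that can only be shielded from within. Its ends are two vertices of the team's convex hull.

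**Lemma 3.** *The interval $[0,T]$ can be cut into at most $2n^2$ intervals with the following property. For each one, there are robots $\ell,r$ and numbers $\beta_\ell,\beta_r\in[10\theta,11\theta]$ such that, throughout the interval, $\ell$ maximizes $f_i-\beta_\ell s_i$ and $r$ maximizes $f_i+\beta_rs_i$.*

*Proof.* Fix $\nu=(\beta,1)$ with $|\beta|\le11\theta$. A maximizer of $\nu\cdot x_i$ has lag at most $66\varepsilon$. The angle between $\nu$ and $w_i$ is $O(\theta)$, so (4) gives, for every robot,

$$\nu\cdot u_i\le\tfrac12(\nu\cdot w_i+|\nu||w_i|)\le\nu\cdot w_i+\eta,\qquad\eta=O(\theta^2V).\tag{10}$$

Sort the forward robots by $k\nu\cdot g_i$, and split them into classes at every gap larger than $\eta$. If $i$ and $j$ are simultaneous maximizers and $j$ is in a higher class, then (5) and (10) give $\nu\cdot u_j>\nu\cdot u_i$. So the class of the maximizers is constant apart from at most $n-1$ upward jumps. Cut $[0,T]$ at these jumps for all $\beta=\pm(10+m/n)\theta$, $m=0,\dots,n$. This gives at most $2n^2$ intervals.

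Let $[t_0,t_1]$ be one of them. For each of the $n+1$ positive values of $\beta$, choose a maximizer at $t_0$ from the class that prevails on $(t_0,t_1)$. Two values $\beta'<\beta''$ receive the same robot $r$. Let $\beta_r$ be their midpoint, and let $\tilde x=(\tilde s,\tilde f)$ solve $\dot{\tilde x}=k(g_r-\tilde x)$ with $\tilde x(t_0)=x_r(t_0)$.

For $\beta\in\{\beta',\beta''\}$, the function $H=\max_j\nu\cdot(x_j-\tilde x)$ starts at zero. By (10) and the definition of the classes, $\dot H\le-kH+n\eta$. Hence $H\le n\eta T=O(n\theta\varepsilon)$. Combining the two values of $\beta$, every robot satisfies

$$(\beta_r,1)\cdot(x_j-\tilde x)+\frac{\theta}{2n}|s_j-\tilde s|\le O(n\theta\varepsilon).$$

Robot $r$ is a maximizer for $\beta_r$ at $t_0$. As long as it has remained one, (5) gives $(\beta_r,1)\cdot(x_r-\tilde x)\ge0$. Every maximizer $j$ then has $|s_j-\tilde s|=O(n^2\varepsilon)<1/4$. By lateral separation, $r$ is the only maximizer, so by continuity it remains one up to $t_1$. The construction of $\ell$ is symmetric. ∎

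Fix one such interval $[t_0,t_1]$. Adding the two maximality inequalities gives $s_\ell\le s_r$. The *front rank* $\mathcal K(t)$ consists of the robots that satisfy

$$s_\ell\le s_i\le s_r\quad\text{and}\quad\lambda_i\le C_1\varepsilon$$

throughout $[t_0,t]$. The absolute constant $C_1\ge66$ is chosen in the next proof. The set $\mathcal K(t)$ contains $\ell$ and $r$, has at most $n$ members, and can only shrink.

**Lemma 4.** *Let $i\in\mathcal K(t)$.*

*(a) We have $q_i=O(\theta V)$. If $v_i<0$, then $|u_i|\le4\theta V$.*

*(b) If $|u_i|\ge V/2$, then $v_i\ge V/3$, and every active neighbor $j$ of $i$ belongs to $\mathcal K(t)$ and satisfies*

$$|f_j-f_i|\le C_0\theta|s_j-s_i|,\tag{11}$$

*where $C_0$ is an absolute constant.*

*Proof.* (a) If $v_i<0$, then (4) and (8) give $|u_i|^2\le w_i\cdot u_i\le4\theta V|u_i|$.

For $i=r$, put $\nu=(\beta_r,1)$. By (4) and (5), $|p_r|^2\le p_r\cdot w_r\le p_r\cdot(w_r-V\nu)$. Hence $|u_r-Ve|=O(\theta V)$, and likewise for $\ell$.

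For any other $i$ with $v_i\ge0$, we have $f_r-f_i\ge-\beta_r(s_r-s_i)$ and $b_{ir}\le(s_r-s_i)^2/2$. Its constraint with $r$ gives $q_i\le3R+\beta_rv_i=O(\theta V)$. Its constraint with $\ell$ gives the lower bound.

(b) The bound on $v_i$ follows from (a). For every $j\ne i$,

$$v_i(f_j-f_i)\le(3R+|q_i|)|a_{ij}|=O(\theta V)|a_{ij}|.$$

For active $j$, also $v_i(f_j-f_i)\ge-|q_i||a_{ij}|$. These inequalities give $\lambda_i=O(\varepsilon)$ and (11). By (9), an active neighbor $j$ has therefore had lag $O(\varepsilon)$ at all times up to $t$. This constant does not depend on $C_1$, and we choose $C_1$ to exceed it.

Robots with such lags cannot exchange lateral order, so it remains to show $s_\ell\le s_j\le s_r$ at time $t$. By symmetry, suppose $s_j>s_r$.

If $i\ne r$, put $\sigma=s_r-s_i>1/2$ and $\sigma'=s_j-s_i>\sigma+1/2$. By maximality, $x_r$ lies on or above the segment $x_ix_j$. Thus

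$$b_{ij}/\sigma'=u_i\cdot a_{ij}/\sigma'\le u_i\cdot a_{ir}/\sigma\le b_{ir}/\sigma.$$

But $|f_r-f_i|\le1/2$ gives $2b_{ir}/\sigma<\sigma-1/\sigma+1/2<\sigma'-1/\sigma'\le2b_{ij}/\sigma'$, a contradiction.

If $i=r$, then $0<b_{rj}\le(q_r-\beta_rv_r)(s_j-s_r)$, so $q_r>\beta_rv_r>9\theta V$. Write $u_r=v_r\nu+(q_r-\beta_rv_r)(1,0)$. Since $p_r\cdot u_r\ge0\ge p_r\cdot\nu$, the lateral component of $p_r$ is nonnegative. By (8), $q_r\le4\theta V$, again a contradiction. ∎

### 5.2 Two active neighbors on the same side

This is how a robot at an end of the front rank must be shielded. The safety margin then forces the nearer neighbor to be slower by a definite amount.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1/50]$ with the following property. If $i\in\mathcal K(t)$ has $|u_i|\ge V/2$ and two active neighbors $j,j'$ with $s_j$ between $s_i$ and $s_{j'}$, then $E_j\le E_i-c_1V^2/R^2$.*

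*Proof.* Put $\sigma=|s_i-s_j|$ and $\sigma'=|s_{j'}-s_j|$. Both lie in $(1/2,6R]$ by Lemma 4. Lateral components cancel in $a_{ji}/\sigma+a_{jj'}/\sigma'$, so this vector is $\kappa e$ for some $\kappa$. Take its inner product with $y_i-x_j$, using equality in (6) for $j$ and $j'$:

$$\kappa(v_i+f_i-f_j)=\frac{|a_{ji}|^2+1}{2\sigma}+\frac{|a_{jj'}|^2}{2\sigma'}.$$

Hence $0<\kappa=O(R/V)$. The constraints of robot $j$ give

$$\kappa v_j\le\frac{|a_{ji}|^2-1}{2\sigma}+\frac{|a_{jj'}|^2-1}{2\sigma'}.$$

Subtracting, $v_i+f_i-f_j-v_j\ge1/(\kappa\sigma)$. Since $|f_i-f_j|\le1/2$ and $V/R^2\ge1/\varepsilon$, we obtain $v_j\le v_i-cV/R^2$ for an absolute $c\in(0,1/3]$. By Lemma 4(a),

$$E_j\le v_i\,(v_i-cV/R^2)+O(\theta^2V^2).$$

The claim follows from $v_i\ge V/3$ and $\theta^2=\varepsilon^2/R^2$. ∎

### 5.3 Two active neighbors on opposite sides

Here the backward heat equation applies. We follow the classical device for parabolic equations [12] and perturb the speeds by a quadratic weight. Set

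$$B=\frac{c_1V^2}{18R^4},\qquad\Phi_i=E_i-Bs_i^2,\qquad\Phi_*=\min_{i\in\mathcal K}\Phi_i.$$

By (8), $Bs_i^2\le c_1V^2/(2R^2)$ and $B\ge c_1/(18\varepsilon^2)$. We will contradict the following hypothesis, which every fully shielded team satisfies.

**(H)** At every time in $[0,T]$, each robot whose active neighbors, if any, all satisfy (11) is shielded.

**Lemma 6.** *Assume (H). On an interval where $\mathcal K$ is constant, $\dot\Phi_*\le-BV^2/2$ at almost every time when $\Phi_*\ge0.9V^2$.*

*Proof.* At such a time, Lemma 4 and (H) show that every member of $\mathcal K$ has $v_i\ge0.9V$ and is shielded by members of $\mathcal K$. Put $\zeta_j=\Phi_j-\Phi_*$, so $0\le\zeta_j\le V^2/8$. By Lemma 5,

$$j\text{ has two active neighbors on one side}\ \Longrightarrow\ \zeta_j\ge c_1V^2/(2R^2).\tag{12}$$

A minimizer $i$ therefore has one active neighbor on each side. By (11) and Lemma 4(a), the two vectors $a_{ij}$ lie on opposite sides of the line spanned by $u_i$. Both have positive inner product with $u_i$. So $u_i=\sum_j\alpha_ja_{ij}$ with $\alpha_j>0$.

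We claim that both neighbors satisfy

$$|y_j-y_i|^2\le\zeta_j+B|a_{ij}|^2/3.\tag{13}$$

Write $\Delta=y_j-y_i=(\Delta_s,\Delta_f)$. By (6),

$$\Delta\cdot(u_j+u_i-a_{ij})=E_j-E_i-1.$$

The second factor has forward component at least $V$ and lateral component $O(\theta V)$. The right side has absolute value at most $\zeta_j+7BR|a_{ij}|$. Hence $|\Delta_f|\le X+O(\theta)|\Delta_s|$, where

$$X=\frac{\zeta_j+7BR|a_{ij}|}{V},\qquad X^2\le\frac{\zeta_j}{4}+\frac{B|a_{ij}|^2}{8}.$$

The last inequality uses $c_1\le1/50$. There are two cases.

(a) Robot $j$ has two active neighbors on one side. Lemma 4(a) and (12) give $\Delta_s^2=O(\theta^2V^2)=O(\varepsilon^2)\zeta_j$.

(b) Robot $j$ has an active neighbor on each side. For either one, say $j'$, we have $|y_j-x_{j'}|^2=|y_j-x_j|^2+1$. We also have $|y_i-x_{j'}|^2\ge E_i=|y_i-x_j|^2-1$, even if $j'=i$. Subtracting gives $-\Delta\cdot a_{jj'}\le1$. Using both sides and (11), we get $|\Delta_s|\le2+O(\theta)|\Delta_f|$.

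In both cases $|\Delta|^2\le2X^2+O(\varepsilon^2)\zeta_j+O(1)$. Since $B$ is large and $|a_{ij}|>1$, this proves (13).

Now insert (13) and

$$E_i-E_j=-\zeta_j-2Bs_i(s_j-s_i)-B(s_j-s_i)^2$$

into (7), and sum with weights $\alpha_j$. The terms $\zeta_j$ cancel, and $\sum_j\alpha_j(s_j-s_i)=q_i$. Using (11) and $|s_iq_i|=O(\theta^2V^2)$,

$$\dot\Phi_i\le-4Bs_iq_i-B\sum_j\alpha_j\Big((s_j-s_i)^2-\tfrac13|a_{ij}|^2\Big)\le O(\theta^2)BV^2-\frac B2\sum_j\alpha_j|a_{ij}|^2.$$

Finally, $\sum_j\alpha_j|a_{ij}|^2\ge2\sum_j\alpha_jb_{ij}=2E_i\ge1.8V^2$, and $\dot\Phi_*=\dot\Phi_i$ almost everywhere. ∎

So the front rank always develops a slow member, while the leader keeps its nominal speed. This cannot continue for long.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. Consider a team with common gain $k>0$ satisfying Assumption 2. Let $n=\min\{N,\lceil4R/D_s\rceil\}$, and suppose that*

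$$\delta:=Cn^3\max\Big\{1,\frac\gamma k\Big\}\frac{R^2}{D_sL}\le1.$$

*Then some robot is exposed at a time $t\le\delta R/(kL)$, when no robot has traveled more than $2\delta R$. For this robot, (3) holds with $|\tau-e|\le\delta$.*

*Proof.* In scaled units $\delta=Cn^3\varepsilon$, so a large $C$ makes $n^3\varepsilon$ as small as required. Take $T=\delta R/V$ and assume (H).

Consider one interval from Lemma 3. It splits into at most $n$ subintervals on which $\mathcal K$ is constant. On a subinterval starting at $t'$, Lemma 6 gives

$$\Phi_*(t)\le V^2\max\{0.9,\ 1+9\theta-B(t-t')/2\}.$$

After a delay of $1/(BR)=O(\varepsilon R/V)$, a minimizer therefore has

$$E_i\le\Phi_*+\frac{V^2}{100R^2}\le V^2\Big(1-\frac{0.09}{R}\Big).$$

By (9) and $\theta=\varepsilon/R$, its lag grows at rate at least $V/(25R)$.

For each robot, $\lambda_i+8\theta Vt$ is nondecreasing, and it grows by at most $(C_1+8)\varepsilon$ while the robot is in $\mathcal K$. Summing over at most $n$ robots, the time outside the delays is $O(n\varepsilon R/V)$. The delays also total $O(n\varepsilon R/V)$.

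Summing over the at most $2n^2$ intervals gives $T=O(n^3\varepsilon R/V)$. This contradicts the choice of $T$ when $C$ is large.

So (H) fails. Some robot has no active neighbor, or exactly one, which satisfies (11). We can then choose $\tau$ with $|\tau-e|\le C_0\theta\le\delta$. The bound on distance follows from $|u_i|\le2V$. ∎

Since $\tau$ is close to $e$ for small $\delta$, what leaks is essentially how far ahead the goal lies. Also $n\le5R/D_s$. So for $k\ge\gamma$, no number of robots can keep a team shielded once $L\ge125CR^5/D_s^4$.

## 6 Closed-form Results

We now construct shielded motions. In each, the same trajectory solves (1) for a whole set of goals, so no estimator can distinguish those goals.

### 6.1 A shielded column

Let $\rho(t)\in(1/2,1]$ satisfy $\rho^2-\frac14=\frac34e^{-2t}$. A *column* consists of rows $m=0,1,\dots$. Each row is either a pair at $(\pm\rho,F_m)$ or a single robot at $(0,F_m)$, and no two singles are consecutive.

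Members of a pair move inward at speed $(\rho^2-\frac14)/\rho<\rho$, which makes their mutual constraints active. This is the contraction law for two mutually active robots found in [9].

Consider a robot with forward speed $v$, and another in a different row at signed height $z$ above it. The first robot's constraint reads $2vz\le z^2-\chi$, with $\chi\in[0,3/2]$ given by this table.

| First robot | Other robot | $\chi$ |
|---|---|---|
| in a pair | in a pair, same side | $1$ |
| in a pair | in a pair, opposite side | $0$ |
| in a pair | single | $\rho^2+\frac12$ |
| single | in a pair | $1-\rho^2$ |
| single | single | $1$ |

Let $d_m=F_{m-1}-F_m$ with $d_m(0)\ge2$, and define the motion by

$$F_0=L(1-e^{-kt}),\qquad\dot F_m=\frac{d_m^2-\chi_m}{2d_m}\quad(m\ge1).\tag{14}$$

Here $\chi_m$ is the largest table entry for a robot of row $m$ against row $m-1$.

**Lemma 8.** *Let $k\ge1$.*

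*(a) The motion (14) satisfies all constraints, with $d_m>\sqrt3/2$ and $0<\dot F_m\le d_m/2$. The active neighbors of a robot are its partner, if it has one, and the nearest robot or robots of the preceding row. Each $d_m$ converges to a limit at most $1$.*

*(b) A member of a pair behind a pair solves (1) for every goal of height greater than $L$ strictly across the axis from it. A single behind a pair solves (1) for every goal of height greater than $L$ at distance less than $1/4$ from the axis.*

*Proof.* (a) Put $Z_m=d_m^2-1$ if rows $m-1$ and $m$ are both pairs, and $Z_m=d_m^2-\rho^2-\frac12$ otherwise. In all cases, differentiation gives $\dot Z_m\ge2d_m\dot F_{m-1}-Z_m$. By induction on $m$, $Z_m$ stays positive. This gives the bounds on $d_m$ and $\dot F_m$.

Constraints with the preceding row hold by (14), with equality for the stated neighbors. For rows farther ahead, $z(z-2v)\ge zd_{m-1}>3/2$. For rows behind, $vz<0$ and $z^2>\chi$, because $Z_{m+1}>0$ for the adjacent row and $z^2>3$ for the others.

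Each $F_m$ is increasing and bounded. So $d_m$ converges, and the right side of (14) converges, necessarily to zero. Thus $\lim d_m^2=\lim\chi_m\le1$.

(b) We check (2). The forward component $p_f$ of $p=w-u$ exceeds $kd_m-d_m/2\ge kd_m/2$.

For a pair member whose goal is a distance $\sigma>0$ across the axis, the inward component of $p$ exceeds $k\sigma$. Behind a pair, its two active normals point exactly inward and forward, so (2) holds.

For a single, the normals are $(\pm\rho,d_m)$, and the lateral component of $p$ has size less than $k/4<p_f\rho/d_m$. Again (2) holds. ∎

### 6.2 Two exposed robots

**Theorem 9.** *Let $N\ge3$, $R\ge5ND_s$, $k\ge\gamma$ and $L>0$. There is a solution of (1) satisfying Assumption 2 in which $N-2$ robots are shielded for all $t\ge0$ and all robots converge to interior points of the destination disc. The trajectory is unchanged when the goals of the shielded robots vary in open sets and the other two goals vary along segments perpendicular to $e$.*

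*Proof.* Take a column of pairs with initial gaps $2$, ending in a single if $N$ is odd. Give the robots of row $0$ any goals across the axis at height exactly $L$. Their vectors $p$ point exactly inward, so (2) holds with their one active constraint. Lemma 8 covers the other rows.

The column fits in the initial disc, and its limit lies within distance $N$ of $Le$. The goals $(\mp1,L+2m)$ for pairs and $(0,L+2m)$ for the single are admissible and interior to the destination disc. ∎

### 6.3 No exposed robots

To shield the front as well, we use a wide, shallow triangle. At depth $\frac{\sqrt3}{2}D_s$ it keeps its depth while its wings fold inward, and its forward speed decays like $e^{-2\gamma t}$. This matches the nominal controller with $k=2\gamma$.

**Theorem 10.** *Let $N=3$ or $N\ge5$, and let $R\ge5ND_s$, $k=2\gamma$ and $0<L\le R^2/(8D_s)$. There is a solution of (1) satisfying Assumption 2 in which every robot is shielded for all $t\ge0$ and converges to an interior point of the destination disc. The trajectory is the same for all $(g_1,\dots,g_N)$ in a nonempty open subset of $\mathbb R^{2N}$.*

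*Proof.* Take a column of $N-2$ robots whose row $0$ is a single, called the *center*. The remaining rows are pairs, followed by a last single if $N$ is even. Set $d_1(0)=R/2$ and all other initial gaps to $2$. Add two *wings* at $(\pm W,F_0+h)$, where

$$h=\frac{\sqrt3}{2},\qquad A:=W^2-\frac14=2\sqrt3\,Le^{-2t}.$$

All initial positions lie in the disc of radius $R$. By Lemma 8, all limits lie within distance $N$ of $Le$.

(a) *Feasibility.* The wings move inward at speed $A/W$. The center and wings move forward at speed $\dot F_0=A/(2h)$. Between the wings $b_{ij}=2A$, and between a wing and the center $b_{ij}=A/2$. The identities

$$2W\cdot\frac AW=2A,\qquad h\dot F_0=\frac A2,\qquad W\cdot\frac AW-h\dot F_0=\frac A2$$

show that all six constraints among these three robots are active.

It remains to check constraints between a wing and a robot of a row $m\ge1$, in either order. Use coordinates based at the center. Let $y=(y_s,y_f)$ be the point $x_i+u_i$ of the first robot, and let $x=(\xi,z)$ be the position of the second. Then $|y_s|$ equals $1/(4W)$, $1/(4\rho)$ or $0$, so $|y_s|\le1/2$. Also $|z|\ge h$ and $y_fz<0$. Hence

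$$|y-x|^2-|y|^2\ge\xi^2-|\xi|+\tfrac34>0.$$

By (6), this constraint follows strictly from the constraint with the center.

(b) *Optimality.* Give a wing any goal across the axis with height in $(L+h/2,L+h)$. Its vector $p$ has inward component greater than $W$ and backward component in $(0,h)$. In these components its normals are $(2W,0)$ and $(W,h)$, so (2) holds.

Give the center any goal $(\xi,L+z)$ with $|\xi|<z/2$. Then $p=(2\xi,2z)$ lies in the cone of $(\pm W,h)$, since $W/h>1/2$.

Give a robot of row $1$ any goal with height in $(L,L+1)$ at distance $\sigma>2+R/4$ across the axis. In inward and forward components its normals are $(2\rho,0)$ and $(\rho,d_1)$. We have $d_1>\rho$ because $Z_1>0$. Also $\dot d_1\ge-d_1/2$, so $d_1\ge\frac R2e^{-t/2}$. Therefore

$$0<\frac{p_f\rho}{d_1}<\frac{2\rho\,(1+Le^{-2t}+d_1)}{d_1}\le2\Big(2+\frac{2L}{R}\Big)<2\sigma.$$

The inward component of $p$ exceeds $2\sigma$, so (2) holds. Lemma 8(b) covers the later rows.

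All these conditions on the goals are open. They are met in the interior of the destination disc by $(\mp1,L+0.6)$ for the wings, $(0,L+2)$ for the center, $(\mp R/2,L+\frac12)$ for row $1$, and the goals of Theorem 9 for later rows. By Lemma 1, the constructed motion is the closed-loop trajectory for every such choice. ∎

**Remark.** These teams converge to a deadlock inside the destination disc, short of their individual goals. Permanent shielding requires this when the goals are more than $D_s$ apart, because all constraints are inactive near the goal configuration. Also, the feasible-region method of [3] still bounds the goals of a shielded team. Theorem 10 shows that the region of consistent goals retains an open set forever.

## 7 Conclusions

We asked when the non-identifiable case of [1] can hold for all members of a traveling team at once. For a fixed number of robots with a common gain $k\ge\gamma$, complete shielding is limited to trips of length $O(R^2/D_s)$, and on much longer trips it fails before the team has moved its own width. This order is attained with $k=2\gamma$ for $N=3$ and $N\ge5$, provided $R\ge5ND_s$. For such $R$, giving up one goal coordinate of each of two robots removes the limit.

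We do not know whether the factor $n^3$ can be removed, or what the exact order is for gains other than $2\gamma$. Teams with unequal gains and teams with exactly one exposed robot also remain open.
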